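# Activity Maximization on Undirected Networks: A Sharp Approximability Threshold at the Weighted Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous activity maximization (CAM) seeks a marketing strategy that maximizes the expected strength of the edges whose two endpoints become active. It contains Densest $k$-Subgraph, and its sandwich guarantee is data-dependent. We ask whether this difficulty persists under the usual benchmark probabilities $p_{uv}=1/\deg(v)$. On undirected networks it does not: the expected activity of every seed set lies between $1-1/e$ and $1$ times the number of edges touching the seeds, and both constants are optimal. Consequently, lattice greedy is a $0.468$-approximation for CAM, and choosing the highest degrees is a $1/2$-approximation for the discrete problem. A new reverse sampling rule gives a $0.316$-approximation whenever the probabilities are at least these values. In contrast, CAM is NP-hard to approximate within any constant for probabilities $\lambda/\deg(v)$ with any fixed $0<\lambda<1$, and for the linear threshold model with weights $1/\deg(v)$.

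**Index Terms:** Activity Maximization, Weighted Cascade, Lattice, DR-submodular, Approximation Algorithm, Hardness of Approximation

## I. Introduction

A campaign on a social platform succeeds when people discuss its topic, and a discussion needs two informed users. Influence maximization [1] counts only the users reached by a cascade, under the Independent Cascade (IC) or Linear Threshold (LT) model. Wang et al. [2] therefore introduced activity maximization, which counts the strength of the edges among those users. Guo, Chen and Wu [3] extended it to general marketing strategies on a lattice, obtaining the CAM problem.

Two seeds can together activate an edge that neither activates alone. This combination effect destroys submodularity. The algorithms of [2], [3] optimize submodular bounds instead, and their ratios depend on the data.

The experiments of [3] use equal strengths and the *weighted cascade* probabilities $p_{uv}=1/|N^-(v)|$. There, the MaxDegree heuristic yields more activity than influence maximization on two of three datasets. In this setting one graph determines both how information travels and how it is rewarded. This suggests a question: *how large can the combination effect be when influence and activity are tied together in this way?*

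We answer it for undirected networks, in which every tie is present in both directions. (The datasets of [3] are listed as directed, although two record the mutual relation of co-authorship.) Let $\mathrm{act}(S)$ count the edges inside the seed set $S$, and let $\mathrm{cut}(S)$ count those leaving it. Our contributions are the following.

1. Under the weighted cascade, the expected activity $f_d(S)$ satisfies
$$\mathrm{act}(S)+(1-1/e)\,\mathrm{cut}(S)\ \le\ f_d(S)\ \le\ \mathrm{act}(S)+\mathrm{cut}(S).\tag{1}$$
Both constants are optimal. The inequality extends to arbitrary strengths when influence is proportional to strength.
2. The objective is still not submodular, but (1) and its marginal version give constant ratios: $0.468$ for CAM, $1/2$ for MaxDegree, and $0.58$ for the discrete problem.
3. For arbitrary probabilities at least those of the weighted cascade, we construct DR-submodular upper and lower bounds that differ by a factor of two. They give a $0.316$-approximation.
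4. If the weighted cascade probabilities are multiplied by any fixed $\lambda\in(0,1)$, every constant ratio becomes NP-hard. The same happens if IC is replaced by LT with identical weights.

**Organization:** Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV proves hardness. Sec. V proves the bounds and can be read independently of Sec. IV. Sec. VI gives the algorithms, and Sec. VII concludes.

## II. Related Work

The weighted cascade and general marketing strategies are due to Kempe et al. [1], and the sandwich framework to Lu et al. [4]. Wang et al. [2] reduced Densest $k$-Subgraph (D$k$S) to activity maximization by setting all probabilities to zero. D$k$S has an $O(n^{1/4+\varepsilon})$-approximation [5] and is conditionally hard within almost polynomial factors [6]. We know of no earlier constant ratio for activity maximization under the weighted cascade.

The closest results concern the number of active *nodes*. Venkatramanan and Kumar [7] related influence to degree for LT on trees. Schoenebeck and Tao [8] bounded influence on undirected graphs by the degrees of the seeds, by lifting the graph to a tree; see also [9]. Lemonnier et al. [10] gave a spectral threshold for cascade size. The upper bound in (1) implies a node bound, since each activated non-seed brings a new edge. A node bound does not control the induced edges, however, and Remark 1 shows that (1) fails for LT by an unbounded factor.

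We borrow several tools. Exploration martingales are standard for critical random graphs [11]. Our sampling rule modifies reverse influence sampling [12], and the greedy analysis follows Das and Kempe [13]. The NP-hardness proof adapts Feige's list decoding [14], the collision value of Dinur and Steurer [15], and the grouping of questions used by Moshkovitz [16].

## III. Problem Formulation

### A. Influence Model and Realization

Let $G=(V,E)$ be a loopless directed graph with $n$ nodes and $m$ edges. Under IC, each edge $(u,v)$ is *live* independently with probability $p_{uv}$. Under LT, each node $v$ independently picks at most one incoming edge to be live, picking $(u,v)$ with probability $b_{uv}$. The active set $I(S)$ consists of the nodes reachable from $S$ along live edges.

Under IC we reveal $I(S)$ by an **exploration**. Initially $S$ is active. While some untested edge $(u,v)$ has $u$ active and $v$ inactive, we *test* the first such edge in a fixed order, and activate $v$ if it is live.

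### B. Problem Definition

Each edge has a strength $A_{uv}\ge0$. Put $A_{uv}=p_{uv}=0$ on non-edges, and define
$$a_{uv}=A_{uv}+A_{vu},\qquad D_v=\sum_u a_{uv},\qquad q_{uv}=a_{uv}/D_v .$$
We assume every $D_v$ is positive. For disjoint $X,Y\subseteq V$, let $a(X,Y)=\sum_{u\in X,v\in Y}a_{uv}$, and set
$$\mathrm{act}(X)=\sum_{\{u,v\}\subseteq X}a_{uv},\qquad \mathrm{cut}(X)=a(X,V\setminus X),$$
$$\mathrm{cov}(X)=\mathrm{act}(X)+\mathrm{cut}(X),\qquad \mathrm{vol}(X)=\sum_{v\in X}D_v=2\,\mathrm{act}(X)+\mathrm{cut}(X).$$
The activity function is $f_d(S)=\mathbb E[\mathrm{act}(I(S))]$.

A marketing strategy is a vector $\mathbf x\in\mathcal X=\{0,t,2t,\dots\}^d$. It seeds each node $u$ independently with probability $h_u(\mathbf x)$, and we write $S\sim\mathbf x$. Put $f_c(\mathbf x)=\mathbb E_{S\sim\mathbf x}[f_d(S)]$. Likewise, put $\phi_c(\mathbf x)=\mathbb E_{S\sim\mathbf x}[\phi(S)]$ for any set function $\phi$.

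For $0<\gamma\le1$, a function $g$ on $\mathcal X$ is *$\gamma$-DR* if
$$g(\mathbf x+t\mathbf e_i)-g(\mathbf x)\ge\gamma\,\big(g(\mathbf y+t\mathbf e_i)-g(\mathbf y)\big)\quad\text{for all }\mathbf x\le\mathbf y\text{ and all }i.$$
The case $\gamma=1$ is DR-submodularity. As in [3], each $h_u$ is monotone, DR-submodular and efficiently computable.

**Problem 1 (CAM [3]).** Maximize $f_c(\mathbf x)$ over $\mathbf x\in\mathcal X$ with $\sum_i x_i\le k$.

Running times may depend polynomially on $K=\lfloor k/t\rfloor\ge1$. The strategy functions are *personalized* if $d=n$ and $h_u$ depends only on $x_u$. Discrete activity maximization (DAM) is the personalized case $t=1$, $h_u(\mathbf x)=\min\{1,x_u\}$.

**Definition 1.** An IC instance is *critical* if $p_{uv}=q_{uv}$ for all $u,v$. It is *dominating* if $p_{uv}\ge q_{uv}$ for all $u,v$.

**Definition 2.** A *standard instance* is a simple undirected graph without isolated nodes, with each edge replaced by two opposite edges of strength $1/2$. Thus $D_v=\deg(v)$, and $\mathrm{act}$ counts undirected edges. On such a graph, IC($\lambda$) means $p_{uv}=\min\{1,\lambda/\deg(v)\}$, and LT means $b_{uv}=1/\deg(v)$.

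The weighted cascade IC(1) is critical, and IC($\lambda$) is dominating for $\lambda\ge1$. Throughout, $\beta=1-1/e$.

## IV. Hardness of CAM

We first show that, below the weighted cascade and under LT, activity can respond quadratically to seeding. We then turn this response into hardness.

### A. Quadratic Response

**Lemma 1.** *Let $0<\lambda<1$ and $C_\lambda=8/(1-\lambda)^3$. If all degrees lie in $[\Delta/2,\Delta]$, then under IC($\lambda$) we have $\mathbb E|I(S)|^2\le C_\lambda|S|^2$ for every $S$.*

*Proof.* Write $I=I(S)$. To each test of an edge $(u,v)$ assign the increment $D_v\mathbf 1[(u,v)\text{ live}]-\lambda$. These are martingale increments with conditional variance at most $\Delta$. Their sum $W$ equals $\mathrm{vol}(I)-\mathrm{vol}(S)$ minus $\lambda$ times the number of tests. There are at most $\mathrm{vol}(I)$ tests, so
$$0\le(1-\lambda)\,\mathrm{vol}(I)\le\mathrm{vol}(S)+W.$$
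Since $\mathbb EW=0$, we get $\mathbb E\,\mathrm{vol}(I)\le\mathrm{vol}(S)/(1-\lambda)$. Hence $\mathbb EW^2\le\Delta\,\mathrm{vol}(S)/(1-\lambda)$. Squaring the display gives $\mathbb E[\mathrm{vol}(I)^2]\le2\Delta^2|S|^2/(1-\lambda)^3$. Finally, $|I|\le2\,\mathrm{vol}(I)/\Delta$. ∎

**Lemma 2.** *Fix the model to be LT, or IC($\lambda$) with $0<\lambda<1$. There is a constant $C$ with the following property. For every $\eta>0$, there are a graph $\Gamma$, numbers $s_u\in[0,1]$ and $\Lambda>0$ such that, when each node $u$ is seeded independently with probability $zs_u$, the expected activity $\Lambda\psi(z)$ satisfies*
$$\psi(1)\ge1/5,\qquad \psi(z)\le Cz^2+\eta\quad(0\le z\le1).$$

*Proof.* For IC($\lambda$), take a clique on $N$ nodes, $s_u=1$ and $\Lambda=\binom N2$. Then $\psi(1)=1$, and Lemma 1 gives $\psi(z)\le\mathbb E|I|^2/N^2\le C_\lambda(z^2+1/N)$. Take $N$ large.

For LT, fix an integer $L\ge\max\{10,5/\eta\}$. Take a clique of $N=(L-1)L^2+1$ *core* nodes, and attach $L^2$ leaves to each. A core node has degree $L^3$ and picks a leaf with probability $1/L$. Let $s_u=1/L$ on the core, $s_u=0$ on the leaves, and $\Lambda=\binom N2$.

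From a core node $u$, follow the picks until a leaf is reached or a node repeats. Let $X_u$ be the set of core nodes visited. A leaf always picks its own core node, so $u$ is active exactly when $X_u$ contains a seed. Since $\Pr[|X_u|\ge j]\le(1-1/L)^{j-1}$, we have $\mathbb E|X_u|\le L$ and $\mathbb E|X_u|^2\le2L^2$.

Let $u\ne v$ be core nodes. By symmetry, $\Pr[v\in X_u]\le L/(N-1)\le1/L$. Now condition on a walk from $u$ that avoids $v$. The walk from $v$ uses fresh picks until it enters $X_u$. It makes at most $L$ such picks in expectation, and each enters $X_u$ with probability $|X_u|/L^3$. Therefore $\Pr[X_u\cap X_v\ne\emptyset]\le2/L$.

The probability that $X_u,X_v$ are disjoint and both contain seeds is at most $\mathbb E[|X_u||X_v|]z^2/L^2\le2z^2$. The number of leaf edges is $2\Lambda/(L-1)$. Thus $\psi(z)\le2z^2+5/L$.

Now let $z=1$. The walk from $u$ ends by repeating a core node with probability at most $\sum_j j(1-1/L)^{j-1}L^{-3}=1/L$. At each new core node, finding a seed is at least as likely as finding none and then picking a leaf. So $u$ is active with probability at least $(1-1/L)/2\ge0.45$. By Jensen's inequality, the expected activity is at least $0.45N(0.45N-1)/2\ge\Lambda/5$. ∎

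**Remark 1.** In the LT graph with $z=1$, we have $\mathbb E\,\mathrm{vol}(S)=NL^2$, while the activity is at least $(L-1)/10$ times larger. So under LT no constant multiple of $\mathrm{cov}(S)$ bounds $f_d(S)$.

### B. Inapproximability

A Label Cover instance is a biregular bipartite graph on $U\cup U'$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $(u,v)$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $s>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges [17], [18], [14].

**Theorem 1.** *On standard instances, CAM is NP-hard to approximate within any constant factor, both under LT and under IC($\lambda$) for each fixed $0<\lambda<1$.*

*Proof.* Fix a large integer $B$ and take Label Cover with $s=B^{-3}$. Create one marketing action for each $(w,\alpha)\in U^B\times\Sigma^B$. Set $t=1$ and $k=|U|^B$. A feasible $\mathbf x$ defines lists $\mathcal L(w)=\{\alpha:x_{w,\alpha}\ge1\}$ of average size at most $1$.

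Given $v\in U'$, draw a uniform neighbor $u$, a uniform $i\in[B]$, and a uniform $w$ with $w_i=u$. Put
$$\Pi=\{\pi_{uv}(\alpha_i):\alpha\in\mathcal L(w)\},\qquad z_{v\sigma}(\mathbf x)=\Pr[\sigma\in\Pi],\qquad\Phi(\mathbf x)=\mathbb E_v\sum_{\sigma\in\Sigma'}z_{v\sigma}(\mathbf x)^2,$$
where $v$ is uniform in $U'$. Each $z_{v\sigma}$ is a weighted coverage function of the support of $\mathbf x$. It is therefore monotone and DR-submodular, and it is computable in polynomial time.

*Satisfiable case.* For each $w$, choose the tuple given by a satisfying labeling. Then every $v$ has a label $\sigma$ with $z_{v\sigma}=1$.

*Other case.* We show that $\Phi(\mathbf x)\le6/B$ for every feasible $\mathbf x$. Call $w$ *heavy* if $|\mathcal L(w)|>B$, and *light* otherwise. Split $z=z^{\rm light}+z^{\rm heavy}$ according to the $w$ drawn.

Draw $\alpha$ uniformly from $\mathcal L(w)$, using a fixed tuple if the list is empty. Let $y_{v\sigma}=\Pr[\pi_{uv}(\alpha_i)=\sigma]$, so that $z^{\rm light}_{v\sigma}\le By_{v\sigma}$. Given $(u,v)$, the law of $\alpha_i$ depends only on $u$, so it defines a random labeling of $U$. Labeling each $v$ optimally against it shows that $\mathbb E_v\max_\sigma y_{v\sigma}\le s$. Hence
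$$\mathbb E_v\sum_\sigma(z^{\rm light}_{v\sigma})^2\le B^2s=1/B.$$

Let $g(w)=\sqrt{|\mathcal L(w)|}$ for heavy $w$, and $g(w)=0$ otherwise. For uniform $w$, we have $\mathbb Eg^2\le1$ and $\mathbb Eg\le B^{-1/2}$. Put $g_i(u)=\mathbb E[g\mid w_i=u]$. The coordinates of $w$ are independent, so Bessel's inequality gives $\sum_i\operatorname{Var}g_i\le\operatorname{Var}g\le1$.

Take two independent draws for the same $v$. If both are heavy, then $|\Pi\cap\Pi'|\le g(w)g(w')$. By Jensen's inequality and biregularity,
$$\mathbb E_v\sum_\sigma(z^{\rm heavy}_{v\sigma})^2\le\mathbb E_v\big(\mathbb E[g\mid v]\big)^2\le\frac1B\sum_i\mathbb E_u\,g_i(u)^2\le(\mathbb Eg)^2+\frac1B\le\frac2B.$$
Thus $\Phi(\mathbf x)\le2(1/B+2/B)=6/B$.

*The network.* Apply Lemma 2 with $\eta=1/(B|\Sigma'|)$. Take a disjoint copy of $\Gamma$ for each $(v,\sigma)$, and give node $j$ of that copy the strategy function $s_jz_{v\sigma}(\mathbf x)$. Then, for every $\mathbf x$,
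$$f_c(\mathbf x)\le\Lambda|U'|\,\big(C\,\Phi(\mathbf x)+1/B\big).$$
In the satisfiable case the optimum is at least $\Lambda|U'|/5$. A $c$-approximation then returns $\mathbf x$ with $\Phi(\mathbf x)\ge(c/5-1/B)/C$, which exceeds $6/B$ for large $B$. Computing $\Phi(\mathbf x)$ distinguishes the two cases. ∎

For $\lambda<1$, the problem remains difficult with ordinary seed sets.

**Theorem 2.** *Fix $0<\lambda<1$. Let $H$ be a graph on $n_0$ nodes, let $2\le k_0\le n_0$, and let $\mu\ge1$ be the largest number of edges induced by $k_0$ nodes of $H$. One can construct in polynomial time a standard DAM instance under IC($\lambda$), with at most $8n_0^8$ nodes, whose optimum lies between $\mu n_0^6$ and $(2+3C_\lambda)\mu n_0^6$.*

*Proof.* Put $\ell=n_0^3$. Form $H'$ by replacing each node of $H$ with $\ell$ copies and each edge with a complete bipartite graph. Choose a prime $P\in[n_0\ell,2n_0\ell]$. The incidence graph $H''$ of points and non-vertical lines in $\mathbb F_P^2$ is $P$-regular on $2P^2$ nodes. It has no 4-cycle, so any $j$ of its nodes induce at most $j^{3/2}$ edges.

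Place $H'$ on any $n_0\ell$ nodes of $H''$ and take the union. All degrees lie in $[P,2P]$. Let the budget be $k_0\ell$. Seeding all copies of a densest $k_0$-set gives activity at least $\mu\ell^2$.

Conversely, let a set $I$ have size $yk_0\ell$. In $H''$ it induces at most $(yk_0\ell)^{3/2}\le(1+y^2)\ell^2$ edges. Form $R\subseteq V(H)$ by including each node independently, with probability equal to the fraction of its copies in $I$. By averaging over $k_0$-subsets, $R$ induces at most
$$\mu\Big(1+\frac{|R|(|R|-1)}{k_0(k_0-1)}\Big)$$
edges. Since $\mathbb E[|R|(|R|-1)]\le(yk_0)^2$, the set $I$ induces at most $\mu\ell^2(1+2y^2)$ edges in $H'$. Thus $\mathrm{act}(I)\le\mu\ell^2(2+3y^2)$. For $I=I(S)$ with $S$ feasible, Lemma 1 gives $\mathbb Ey^2\le C_\lambda$. ∎

**Remark 2.** Almost-ETH asserts that 3SAT on $N$ variables has no $O(2^{N^{1-\gamma}})$-time algorithm for any $\gamma>0$. Under it, $\mu$ cannot be estimated in polynomial time within $2^{(\log n_0)^{1-\varepsilon}}$ for any $\varepsilon\in(0,1)$ [6, Theorem 1]. Theorem 2 transfers this statement to the optimum value of standard DAM under IC($\lambda$), for each $0<\lambda<1$.

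## V. Upper and Lower Bounds

All instances in this section are dominating. The idea is simplest in the critical case. A test of $(u,v)$ uses up strength $a_{uv}$, and with probability $a_{uv}/D_v$ it activates volume $D_v$. These amounts agree in expectation. Hence the initial volume $\mathrm{vol}(S)$ is accounted for by the edges out of active nodes that are never tested, and all such edges lie inside the active set.

### A. Definition of the Bounds

Give each edge two independent coins. The *base* coin $\xi_{uv}$ succeeds with probability $q_{uv}$. The *surplus* coin $\zeta_{uv}$ succeeds with probability
$$\tilde p_{uv}=\frac{p_{uv}-q_{uv}}{1-q_{uv}},$$
taken to be $0$ if $q_{uv}=1$. The edge is live if either coin succeeds, which has probability $p_{uv}$.

To handle marginal gains, fix disjoint sets $S,Z$ and explore from $S$ in $G-Z$. All probabilities and all values $D_v$ remain those of $G$. We use the following notation.

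- $J$ is the final active set.
- For $v\notin S\cup Z$, $J_v$ is the set reached from $S$ in $G-Z-v$. It contains every node activated before $v$.
- $M$ is the set of *marked* nodes. It consists of $S$ and those $v\notin S\cup Z$ with $\zeta_{uv}=1$ for some $u\in J_v$. Clearly $M\subseteq J$.
- $T_v$ is the sum of $a_{uv}$ over the tested edges $(u,v)$ entering $v$.

Taking $Z=\emptyset$, define
$$\Psi(S)=\mathbb E[\mathrm{vol}(M)].$$
Our bounds are $\Psi/2$ and $\Psi$ for dominating instances, and those in (1) for critical instances. In a critical instance, $M=S$ and $\Psi=\mathrm{vol}$.

### B. A Balance Identity

**Lemma 3.** *For every $v\notin S\cup Z$,*
$$D_v\Pr[v\in J\setminus M]=\mathbb E\big[T_v\mathbf 1[v\notin M]\big].\tag{2}$$
*Moreover, with $\tau=\mathbb E\sum_{v\in J\setminus M}T_v$,*
$$\mathbb E[2\,\mathrm{act}(J)+a(J,Z)]=\mathbb E[\mathrm{vol}(M)]+\tau,\qquad0\le\tau\le\mathbb E[\mathrm{act}(J)]-\mathrm{act}(S).\tag{3}$$

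*Proof.* If $(u,v)$ is tested, then $u\in J_v$. So if $v$ is unmarked, every tested edge into $v$ has a failed surplus coin. Tests into $v$ stop at the first success. Therefore
$$\mathbf 1[v\in J\setminus M]=\sum_u\xi_{uv}\,\mathbf 1[(u,v)\text{ is tested and }v\notin M].$$
Whether $(u,v)$ is tested is determined by the coins of the other edges. Whether $v$ is marked is determined by the coins of $G-Z-v$ and the surplus coins into $v$. Neither event involves $\xi_{uv}$. Taking expectations and using $D_vq_{uv}=a_{uv}$ proves (2).

Let $O=V\setminus(J\cup Z)$. Every edge from $J$ to $O$ is tested, and $a_{uv}>0$ implies $(u,v)\in E$. Summing (2) therefore gives
$$\mathbb E[\mathrm{vol}(J)]-\mathbb E[\mathrm{vol}(M)]=\tau+\mathbb E[a(J,O)].$$
Substituting $\mathrm{vol}(J)=2\,\mathrm{act}(J)+a(J,Z)+a(J,O)$ gives the identity in (3).

Finally, $\tau$ counts only pairs inside $J$. Such a pair can be tested only from its earlier to its later endpoint, and pairs inside $S$ are never tested. This gives the bounds on $\tau$. ∎

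In the critical case, $\tau$ also has a useful lower bound.

**Lemma 4.** *In a critical instance, let $c=a(S,V\setminus(S\cup Z))$. Then*
$$\mathrm{cov}(S)-c/e\ \le\ \mathbb E[\mathrm{act}(J)+a(J,Z)]\ \le\ \mathrm{cov}(S).\tag{4}$$
*The upper bound is an equality if $|S|=1$ and $G-Z$ is a forest.*

*Proof.* Put $X=\mathbb E[\mathrm{act}(J)]-\mathrm{act}(S)$ and $Y=\mathbb E[a(J\setminus S,Z)]$. The middle term of (4) equals $\mathrm{cov}(S)-c+X+Y$. We must therefore show that $\beta c\le X+Y\le c$.

Since $M=S$ and $\mathrm{vol}(S)=2\,\mathrm{act}(S)+a(S,Z)+c$, equation (3) becomes
$$2X+Y=c+\tau,\qquad\tau\le X.\tag{5}$$
Hence $X+Y\le c$. With one seed in a forest, every edge inside $J$ is tested, so $\tau=X$ and equality holds.

For the lower bound, fix $v\notin S\cup Z$ and define
$$r_v=\sum_{u\in J_v}q_{uv}\le1,\qquad y_v=1-\prod_{u\in J_v}(1-q_{uv})\ge1-e^{-r_v}.$$
Given $J_v$, node $v$ is active with probability $y_v$. If it is inactive, then $J=J_v$ and $T_v=D_vr_v$. So (2) gives
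$$\mathbb E\big[T_v\mathbf 1[v\in J]\big]=D_v\,\mathbb E[\,y_v-r_v(1-y_v)\,].\tag{6}$$

The function $r\mapsto(1-e^{-r})^{-1}-r^{-1}$ has derivative $r^{-2}-(2\sinh(r/2))^{-2}\ge0$, and its value at $r=1$ is $1/(e-1)$. For $r_v>0$ this gives $1/y_v-1/r_v\le1/(e-1)$. Multiplying by $r_vy_v$ and rearranging,
$$y_v-r_v(1-y_v)\ge\kappa\,r_vy_v,\qquad\kappa=\frac{e-2}{e-1}.$$
This also holds when $r_v=0$. Summing (6) yields
$$\tau\ge\kappa\sum_vD_v\,\mathbb E[r_vy_v]=\kappa\,\mathbb E\sum_{v\in J\setminus S}a(\{v\},J_v)\ge\kappa X.$$
The last step holds because every pair inside $J$, but not inside $S$, is counted at its later endpoint.

Now (5) gives $c\le(2-\kappa)X+Y\le(X+Y)/\beta$, since $2-\kappa=1/\beta$. ∎

### C. Properties of the Bounds

**Theorem 3.** *Every critical instance satisfies (1), and neither coefficient of $\mathrm{cut}(S)$ can be improved. In particular, $\beta\,\mathrm{cov}_c\le f_c\le\mathrm{cov}_c$. Furthermore, for every set $R$ and node $v$,*
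$$\beta D_v\Pr[v\notin I(R)]\le f_d(R\cup\{v\})-f_d(R)\le D_v\Pr[v\notin I(R)].\tag{7}$$

*Proof.* Inequality (1) is Lemma 4 with $Z=\emptyset$. Averaging it over $S\sim\mathbf x$ gives the bounds on $f_c$.

For optimality, take a star with $N$ leaves. Seeding the center gives activity $N$. Seeding all leaves gives $N(1-(1-1/N)^N)=(\beta+o(1))N$. Both seed sets have $\mathrm{act}=0$ and $\mathrm{cut}=N$.

For (7), condition on $I(R)=Z$. This event depends only on edges with tails in $Z$, and it implies that no live edge leaves $Z$. If $v\in Z$, adding $v$ gains nothing. Otherwise the new active set is $Z\cup J$, where $J$ is an unconditioned cascade from $v$ in $G-Z$. The gain is $\mathrm{act}(J)+a(J,Z)$. By Lemma 4, its expectation lies in $[\beta D_v,D_v]$. ∎

**Theorem 4.** *In every dominating instance, $\Psi$ is monotone and submodular, and*
$$\mathrm{vol}(S)/2\le\Psi(S)/2\le f_d(S)\le\Psi(S).$$

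*Proof.* The first inequality follows from $S\subseteq M$. With $Z=\emptyset$, equation (3) reads $2f_d(S)=\Psi(S)+\tau$, where $0\le\tau\le f_d(S)$. This gives the other two.

Let $\nu_v$ consist of $v$ and all nodes that reach, along live edges of $G-v$, some $u$ with $\zeta_{uv}=1$. This set does not depend on $S$, and $v$ is marked exactly when $S$ meets it. Hence
$$\Psi(S)=\sum_vD_v\Pr[S\cap\nu_v\ne\emptyset],\tag{8}$$
which is a weighted coverage function. ∎

The next lemma transfers these properties to the lattice. Its case $\gamma=1$ appears in [1], [3].

**Lemma 5.** *Let $\phi$ be a monotone set function such that*
$$\phi(S\cup\{v\})-\phi(S)\ge\gamma\big(\phi(R\cup\{v\})-\phi(R)\big)\quad\text{whenever }S\subseteq R,\ v\notin R.$$
*Then $\phi_c$ is monotone and $\gamma$-DR.*

*Proof.* Let $F$ be the multilinear extension of $\phi$, so that $\phi_c=F\circ h$. Each partial derivative of $F$ is an expected marginal gain. Coupling the random sets gives $\nabla F(\mathbf z)\ge\gamma\nabla F(\mathbf z')\ge0$ for $\mathbf z\le\mathbf z'$. In particular, $\phi_c$ is monotone.

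For $\mathbf x\le\mathbf y$, put $\boldsymbol\delta=h(\mathbf y+t\mathbf e_i)-h(\mathbf y)\ge0$. DR-submodularity of $h$ gives $h(\mathbf x+t\mathbf e_i)\ge h(\mathbf x)+\boldsymbol\delta$. Integrating along two parallel segments,
$$\phi_c(\mathbf x+t\mathbf e_i)-\phi_c(\mathbf x)\ge F(h(\mathbf x)+\boldsymbol\delta)-F(h(\mathbf x))\ge\gamma\big(F(h(\mathbf y)+\boldsymbol\delta)-F(h(\mathbf y))\big).$$
The right side is $\gamma$ times the gain at $\mathbf y$. ∎

**Theorem 5.** *The functions $\Psi_c$ and $\mathrm{cov}_c$ are monotone and DR-submodular. In a critical instance, $f_c$ is monotone and $\beta$-DR. However, $f_d$ need not be submodular, even on standard instances under IC(1).*

*Proof.* Both $\Psi$ and $\mathrm{cov}$ are coverage functions, so Lemma 5 applies with $\gamma=1$. Since $\Pr[v\notin I(R)]$ is non-increasing in $R$, inequality (7) lets us apply it to $f_d$ with $\gamma=\beta$.

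For the counterexample, take a tree with root $o$, all leaves at depth $100$, and all other nodes of degree $\Delta=1000$. Extend each leaf to a triangle with two new nodes. Put $\omega=1-1/\Delta$.

Seed $o$ alone. The expected number of active nodes is $\omega^{j-1}$ at depth $1\le j\le99$, and $\Delta\omega^{99}/3$ at depth $100$. Each contributes the edge to its parent. An active node at depth $100$ also contributes $7/4$ triangle edges in expectation. Hence
$$f_d(\{o\})=\Delta(1-\omega^{99}/12)<0.93\Delta.$$

Let $R$ consist of all triangle nodes. Let $y_j$ be the probability that a node at depth $100-j$ is reached from $R$ through its own subtree. Then $y_0=1$ and
$$y_{j+1}\le1-(1-y_j/\Delta)^\Delta\le y_j-y_j^2/4.$$
So $1/y_{j+1}\ge1/y_j+1/4$, and $y_{100}\le1/26$. By the equality case of Lemma 4, adding $o$ to $R$ gains $\Delta(1-y_{100})>0.96\Delta$. This exceeds $f_d(\{o\})$. ∎

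## VI. Algorithms

We use the lattice greedy rule of [3]. On input $\hat g$, **Greedy**$(\hat g)$ starts from $\mathbf x=\mathbf0$. In each of $K$ rounds, it adds $t\mathbf e_i$ for an index $i$ maximizing $\hat g(\mathbf x+t\mathbf e_i)$.

### A. Sampling Techniques

Write $\mathcal H(N)=1-\prod_{u\in N}(1-h_u(\mathbf x))$. An **RE-sample** [2], [3] picks an edge with probability proportional to its strength. It returns the sets $N_1,N_2$ of nodes that reach the two endpoints in one realization. Its value at $\mathbf x$ is
$$\mathrm{act}(V)\big(\mathcal H(N_1)+\mathcal H(N_2)-\mathcal H(N_1\cup N_2)\big).$$
The bracket is the probability that $S\sim\mathbf x$ meets both sets, so the mean value is $f_c(\mathbf x)$.

A **surplus sample** is generated as follows.

1. Pick $v$ with probability $D_v/\mathrm{vol}(V)$.
2. Keep each incoming neighbor $u$ independently with probability $\tilde p_{uv}$.
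3. Search backwards from the kept nodes in $G-v$, using the original probabilities.
4. Return the set $\nu$ consisting of $v$ and all nodes found.

Its value at $\mathbf x$ is $\mathrm{vol}(V)\mathcal H(\nu)$, which has mean $\Psi_c(\mathbf x)$ by (8).

Let $\hat f_c$ and $\hat\Psi_c$ be averages over $\theta$ independent samples of the two kinds. Put $\rho=\mathrm{vol}(V)/\min_vD_v$. On standard instances, $\rho\le m$.

**Lemma 6.** *Let the instance be dominating, let $\eta,\delta\in(0,1)$, and let*
$$\theta\ge3\rho\,\eta^{-2}\ln\big(2(d+1)^K/\delta\big).$$
*For either estimator, with probability at least $1-\delta$, its relative error is at most $\eta$ at all feasible $\mathbf x$ simultaneously.*

*Proof.* The seed set is nonempty with probability at most $\sum_uh_u(\mathbf x)\le\mathrm{vol}_c(\mathbf x)/\min_vD_v$. So a surplus sample has value at most $\rho\,\mathrm{vol}_c(\mathbf x)$, and an RE-sample has value at most half of this. By Theorem 4, each value is at most $\rho$ times its mean.

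The Chernoff bound gives failure probability at most $2\exp(-\eta^2\theta/(3\rho))$ at each $\mathbf x$. There are at most $(d+1)^K$ feasible strategies, and a union bound completes the proof. ∎

### B. Greedy on the Lattice

**Lemma 7.** *Let $g\ge0$ be monotone and $\gamma$-DR, with feasible maximizer $\mathbf x^*$. If $|\hat g-g|\le\eta g$ on all feasible strategies, then Greedy$(\hat g)$ returns $\mathbf x$ with $g(\mathbf x)\ge(1-e^{-\gamma}-2K\eta)\,g(\mathbf x^*)$.*

*Proof.* At any current $\mathbf x$, adding the at most $K$ units of $\mathbf x^*$ one at a time gives
$$g(\mathbf x^*)-g(\mathbf x)\le g(\mathbf x+\mathbf x^*)-g(\mathbf x)\le\frac K\gamma\max_i\big(g(\mathbf x+t\mathbf e_i)-g(\mathbf x)\big).$$
The chosen step is within $2\eta g(\mathbf x^*)$ of the best step. So after each round, the gap to $g(\mathbf x^*)$ is at most $1-\gamma/K$ times the previous gap, plus $2\eta g(\mathbf x^*)$. Iterate $K$ times. ∎

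**Theorem 6.** *For $\varepsilon,\delta\in(0,1)$, choose $\theta$ as in Lemma 6 with $\eta=\varepsilon/(2K)$. The following ratios are achieved. Those in (a) and (b) hold with probability at least $1-\delta$, in time polynomial in $n,d,K,\rho,1/\varepsilon$ and $\log(1/\delta)$.*

| | Instances | Algorithm | Ratio |
|---|---|---|---|
| (a) | dominating CAM | Greedy$(\hat\Psi_c)$ | $\beta/2-\varepsilon$, where $\beta/2>0.316$ |
| (b) | critical CAM | Greedy$(\hat f_c)$ | $1-e^{-\beta}-\varepsilon$, where $1-e^{-\beta}>0.468$ |
| (c) | critical CAM | Greedy$(\mathrm{cov}_c)$, without sampling | $\beta^2>0.399$ |
| (d) | critical personalized CAM | Greedy$(\mathrm{vol}_c)$, without sampling | $1/2$ |
| (e) | critical DAM | Max $k$-Vertex Cover algorithm of [19] | $0.92\beta>0.58$ |

*Proof.* If $\alpha g\le f_c\le g$, then an $r$-approximation for $g$ is an $\alpha r$-approximation for $f_c$.

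For (a), use $g=\Psi_c$ and $\alpha=1/2$, with Theorems 4 and 5 and Lemmas 6 and 7. For (b), apply Lemmas 6 and 7 directly to $f_c$, which is $\beta$-DR by Theorem 5.

For (c), use Theorem 3 and Lemma 7 with $\eta=0$. The function
$$\mathrm{cov}_c(\mathbf x)=\sum_{\{u,v\}}a_{uv}\big(1-(1-h_u(\mathbf x))(1-h_v(\mathbf x))\big)$$
can be evaluated exactly.

For (d), the function $\mathrm{vol}_c(\mathbf x)=\sum_uD_uh_u(x_u)$ is separable with non-increasing increments. Greedy takes its $K$ largest increments and so maximizes it exactly. Theorem 4 with $\Psi=\mathrm{vol}$ gives $\alpha=1/2$.

For (e), maximizing $\mathrm{cov}(S)$ over $k$-sets is edge-weighted Max $k$-Vertex Cover, which has a polynomial-time $0.92$-approximation [19]. Apply Theorem 3. ∎

**Remark 3.** Apart from the sample size, algorithm (b) is the candidate that [3] uses as a heuristic without a guarantee. For DAM, algorithm (d) is MaxDegree, and its ratio $1/2$ is tight. To see this, take a $k$-clique together with $k$ disjoint stars, each with $k-2$ leaves. MaxDegree earns $\binom k2$, while the star centers earn $k(k-2)$.

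Theorems 1 and 6(a) together give the threshold.

**Theorem 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\lambda>0$. On standard instances, CAM under IC($\lambda$) has a randomized polynomial-time constant-factor approximation if and only if $\lambda\ge1$. Under LT it has none.*

## VII. Conclusion

On an undirected network under the weighted cascade, the edges touching the seeds determine the expected activity up to the optimal factor $1-1/e$. The underlying balance identity gives constant approximation ratios at and above these probabilities. Every constant ratio for CAM becomes NP-hard once the probabilities are scaled down by a fixed factor, or the model is changed to LT.

Two questions remain open. First, the best ratio for critical CAM lies between $1-e^{-(1-1/e)}$ and $1-1/e$. The upper limit follows from [14], since maximum coverage is the case of disjoint edges whose endpoints are seeded when the corresponding element is covered. Second, our LT hardness uses general strategy functions, so it does not decide whether standard DAM under LT has a constant-factor approximation.
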